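# The gradient system for structured singular values needs exponential time for every choice of weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guglielmi, Rehman and Kressner bound the structured singular value $\mu$ from below by means of a gradient system in which every block carries a free weight. They ask which weights lead fastest to a stationary point. For purely complex structures, we show that the worst case is exponential for every choice. We construct $n\times n$ matrices with bounded entries and $n$ nonrepeated scalar blocks for which every local maximizer on the manifold of normalized perturbations is global. Nevertheless, from the eigenvector-based initial value of the method, every monotone path needs length $\Omega(1.08^n)$ to reach a stationary point, or even a fixed small relative error. The same bound holds for the number of monotone renormalized Euler steps, whatever the step sizes. With repeated scalar blocks, continuous monotone paths from most initial values can be held below any prescribed fraction of $\mu$ over an exponential length. Conversely, for every purely complex structure the original weights reach a stationary point in time $2^{O(n)}$, provided that the largest eigenvalue stays simple and nonzero.

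## 1. Introduction

The structured singular value (SSV) [4, 8] measures how large a block diagonal perturbation must be to make a feedback loop singular. Computing it is NP-hard even when all blocks are complex [11], so in practice it is enclosed between two bounds. Lower bounds come from locally maximizing a spectral radius, by a power method [9] or by gradient ascent [3, 5].

The method of Guglielmi, Rehman and Kressner [5] moves each block along its projected gradient, multiplied by a positive weight. The modulus of the eigenvalue increases along the flow, and the step size of the Euler discretization is controlled so as to preserve this property. The weights in [5] give every block unit speed. Remark 3.3 there notes that this choice is arbitrary and asks for the weights that converge fastest to stationary points. NP-hardness does not settle this question, since a stationary point need not be a global maximizer. We are not aware of earlier worst-case bounds on the speed of this system.

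In this paper we answer the question in the worst case, for purely complex structures and up to the constant in the exponent. All weights need exponential time on suitable matrices, while the weights of [5] never need more than $2^{O(n)}$ as long as the largest eigenvalue is simple and nonzero. The lower bound uses only monotonicity, so it also covers weights chosen with knowledge of the solution. It holds for matrices without spurious local maximizers and persists under small perturbations of these matrices.

The closest earlier work concerns polynomials. Nesterov's Chebyshev–Rosenbrock function, see [6], has a winding valley produced by repeated angle doubling. For a variant of it, Jarre [7] showed that piecewise linear descent paths need at least $0.72\cdot1.618^n$ segments; see also [1]. We borrow the idea of a chain that multiplies angles. Two new difficulties arise for the SSV. A nonrepeated scalar enters the characteristic polynomial only linearly, and a long Euler step might jump from one winding of the valley to the next. Our upper bound adapts the comparison with a ridge line, or talweg, of D'Acunto and Kurdyka [2], whose explicit bounds concern polynomials and quasipolynomials.

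### 1.1. Overview of the article

Section 2 recalls the gradient system, says how speed is measured, and reduces the construction of matrices to that of polynomials.

Section 3 treats nonrepeated scalar blocks and contains the main lower bound, Theorem 3.5.

In Section 4 we allow repeated scalar blocks and random initial values.

Section 5 proves the upper bound.

## 2. Framework

Let $M\in\mathbb C^{n\times n}$ and

$$
\mathbb B^*=\{\operatorname{diag}(\delta_1 I_{r_1},\dots,\delta_S I_{r_S},\Delta_1,\dots,\Delta_F):\ \delta_i\in\mathbb C,\ \Delta_j\in\mathbb C^{m_j\times m_j}\}.
$$

We write $X_1,\dots,X_{S+F}$ for the parameters $\delta_1,\dots,\delta_S,\Delta_1,\dots,\Delta_F$. The manifold $\mathbb B_1^*$ consists of those $\Delta\in\mathbb B^*$ for which every $X_k$ has unit Frobenius norm. With $\rho$ the spectral radius, the SSV is given by

$$
\mu(M)=\max_{\Delta\in\mathbb B_1^*}\rho(M\Delta);
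$$

see [8] and [5, Section 3.1]. The perturbation level in [5] only rescales the eigenvalues, and we set it to one. Local maximizers are always understood relative to $\mathbb B_1^*$.

### 2.1. The gradient system and its speed

Let $\lambda\ne0$ be a simple eigenvalue of $M\Delta$, with right and left eigenvectors scaled so that $y^*x=\bar\lambda$. Partition $x$ and $z=M^*y$ conformally with $\Delta$. Put $N_k=x_k^*z_k$ for a scalar block, $N_k=z_kx_k^*$ for a full block, and

$$
G_k=N_k-\operatorname{Re}\langle X_k,N_k\rangle X_k,\qquad \langle X,N\rangle=\operatorname{trace}(X^*N).
$$

Differentiating $M\Delta x=\lambda x$ along a curve in $\mathbb B_1^*$ and multiplying by $y^*$ gives

$$
\frac12\frac{d}{dt}|\lambda|^2=\operatorname{Re}(z^*\dot\Delta x)=\sum_k\operatorname{Re}\langle G_k,\dot X_k\rangle. \tag{2.1}
$$

The system [5, (3.20)], applied to an eigenvalue of largest modulus, is

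$$
\dot X_k=\nu_kG_k,\qquad \nu_k>0. \tag{2.2}
$$

Its *unit-speed weights* are $\nu_k=1/\|G_k\|_F$ for $G_k\neq0$. We call $\Delta$ *stationary* if all $G_k$ vanish for some simple nonzero largest eigenvalue.

For nonrepeated scalar blocks, the initial value of [5, Section 4.5] is

$$
\Delta_0=\operatorname{diag}\bigl(y_l\bar x_l/|y_l\bar x_l|\bigr)_{l=1}^n, \tag{2.3}
$$

where now $x,y$ belong to a simple nonzero eigenvalue of $M$. Their scaling changes $\Delta_0$ only by a unimodular factor, which is irrelevant here.

A common factor in the weights merely reparametrizes time. We therefore compare weights by the time needed when the fastest block has unit speed. This is the length defined next.

**Definition 2.1.** A *monotone path* is a Lipschitz curve in $\mathbb B_1^*$ along which $\rho(M\Delta)$ does not decrease. Its *length* is $\int\max_k\|\dot X_k\|_F\,dt$.

If all blocks are scalar, a *step of size $h$* turns each $\delta_l$ through an angle, the largest of which has modulus $h$. A *monotone sequence* consists of steps of size at most $\pi/2$ that do not decrease $\rho(M\Delta)$. Its *length* is the sum of these sizes.

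Since $G_l$ is orthogonal to $\delta_l$, the renormalized Euler step

$$
\delta_l\ \longmapsto\ \frac{\delta_l+s\nu_lG_l}{|\delta_l+s\nu_lG_l|} \tag{2.4}
$$

has size less than $\pi/2$ for all $s,\nu_l>0$. Monotone sequences thus include all monotone runs of (2.4), with arbitrary weights and time steps.

### 2.2. A reformulation based on polynomials

The following variant of Valiant's determinantal representation [12] supplies our matrices. The symbol $\mathbf 1$ denotes a vector of ones.

**Lemma 2.2.** *Let*

$$
P(\delta)=\mathbf 1^{\mathrm T}Y_dB_{d-1}Y_{d-1}\cdots B_1Y_1\mathbf 1,\qquad d\ge2,
$$

*where the $B_j$ are constant matrices and the $Y_j$ are diagonal, each diagonal entry being one of the variables $\delta_l$. Let $\Delta=\operatorname{diag}(Y_1,\dots,Y_d)$ have order $n$. Let $M_P$ have the blocks $B_j$ in positions $(j+1,j)$, the block $\mathbf 1\mathbf 1^{\mathrm T}$ in position $(1,d)$, and zeros elsewhere. Then*

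$$
\det(\lambda I-M_P\Delta)=\lambda^{n-d}\bigl(\lambda^d-P(\delta)\bigr).
$$

*Proof.* Write $M_P=B+bc^{\mathrm T}$, where $B$ is the subdiagonal part and $b,c$ are the indicator vectors of the first and last block. The matrix $B\Delta$ is nilpotent, and $c^{\mathrm T}\Delta(B\Delta)^jb$ equals $P$ for $j=d-1$ and zero otherwise. For $\lambda\neq0$ the determinant is therefore

$$
\lambda^n\bigl(1-c^{\mathrm T}\Delta(\lambda I-B\Delta)^{-1}b\bigr)=\lambda^n(1-\lambda^{-d}P).\qquad\square
$$

After a permutation, each variable forms a scalar block whose size is its number of occurrences, and $\mathbb B_1^*$ is a torus. We have $\rho(M_P\Delta)=|P|^{1/d}$, and the nonzero eigenvalues are simple. The stationary points are exactly the critical points of $|P|$ on the torus at which $P\ne0$. Every local maximizer is among them, because a nonzero polynomial cannot vanish on an open part of the torus.

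**Lemma 2.3.** *Let $t_1,\dots,t_s$ be nonzero complex numbers that can be rotated independently, with sum $\Sigma\neq0$. At a critical point of $|\Sigma|$ all $t_j/\Sigma$ are real. At a local maximum they are all positive.*

*Proof.* The derivative of $\log|\Sigma|$ with respect to $\arg t_j$ is $-\operatorname{Im}(t_j/\Sigma)$. If $t_j/\Sigma<0$, then $t_j$ points opposite to the nonzero sum of the other terms, and rotating it increases $|\Sigma|$. $\square$

### 2.3. A motivating example

Take $P=(\delta_0+\delta_1)(\delta_1^q+\delta_0^{q-1}\delta_2)$ and $\theta_k=\arg(\delta_k/\delta_0)$. Then

$$
|P|=4\,\Bigl|\cos\frac{\theta_1}{2}\Bigr|\,\Bigl|\cos\frac{\theta_2-q\theta_1}{2}\Bigr| .
$$

A monotone path starting with $P\neq0$ cannot cross the zeros of the second factor. For large $q$, it can change $\theta_1$ appreciably only by turning $\theta_2$ about $q$ times as far. A chain of such factors gives exponential length, as we show in Section 4. However, this device needs repeated scalars, and discrete steps can cross the zeros. The next section removes both limitations.

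## 3. Nonrepeated scalar blocks

### 3.1. Coupling two angles

For nine unimodular variables $a,a',b,b',w_0,\dots,w_4$, define the *link*

$$
L(a,a';b,b';w)=w_4\,ab'+\sum_{j=0}^3w_j\,(16a+\mathbf i^ja')(16b+\mathbf i^jb').
$$

Let $\alpha=\arg(a'/a)$ and $\beta=\arg(b'/b)$. Let $e\in(-\pi,\pi]$ be congruent to $\beta-\alpha$ modulo $2\pi$. Define $C,H:\mathbb R\to\mathbb R^4$ by

$$
C_j(\theta)=\cos(\theta+j\pi/2),\qquad H_j(\theta)=\sqrt{257+32C_j(\theta)}\in[15,17].
$$

The five terms of $L$ have moduli $1$ and $H_j(\alpha)H_j(\beta)$. Since $\|H(\theta)\|_2^2=1028$, these moduli add up to

$$
1029-E(\alpha,\beta),\qquad E(\alpha,\beta)=\tfrac12\|H(\beta)-H(\alpha)\|_2^2 .
$$

**Lemma 3.1.** *We have $E\ge e^2/3$. If $\partial_\beta E=0$ and $e\ne0$, then $\cos e\le-47/49$ and $\partial_\beta^2E<0$.*

*Proof.* Put $V=C(\beta)-C(\alpha)$. We have $\|C\|_2=\|C'\|_2=\sqrt2$ and

$$
\|V\|_2=2\sqrt2\,|\sin(e/2)|,\qquad \langle V,C'(\beta)\rangle=2\sin e,\qquad \langle V,C(\beta)\rangle=2-2\cos e .
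$$

Moreover,

$$
H(\beta)-H(\alpha)=D_1V,\qquad H'(\beta)=D_2C'(\beta),\qquad H''(\beta)=-D_2C(\beta)-r,
$$

where $D_1=\operatorname{diag}\bigl(32/(H_j(\alpha)+H_j(\beta))\bigr)$, $D_2=\operatorname{diag}(16/H_j(\beta))$ and $r_j=256\,C_j'(\beta)^2/H_j(\beta)^3$. The diagonal entries of $D_1,D_2$ lie in $[16/17,16/15]$. Hence $\|D_1D_2-I\|_2\le1/7$, and also $\|r\|_2\le256\sqrt2/15^3$.

The first claim follows from $E\ge4(16/17)^2\sin^2(e/2)$ and $|\sin(e/2)|\ge|e|/\pi$. Next,

$$
|\partial_\beta E-2\sin e|=|\langle(D_1D_2-I)V,C'(\beta)\rangle|\le\tfrac47|\sin(e/2)| .
$$

A zero of $\partial_\beta E$ with $e\neq0$ thus satisfies $|\cos(e/2)|\le1/7$, that is, $\cos e\le-47/49$. At such a point,

$$
\partial_\beta^2E=\|D_2C'(\beta)\|_2^2-\langle D_1D_2V,C(\beta)\rangle-\langle D_1V,r\rangle
\le\frac{16}7-\frac{192}{49}+\frac47+\frac13<0.\qquad\square
$$

For $|\omega|=1$, define the *deficit* of the link in direction $\omega$ by

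$$
J=1029-\operatorname{Re}(\bar\omega L)\ \ge\ E\ \ge\ e^2/3. \tag{3.1}
$$

It vanishes exactly when $e=0$ and all five terms have phase $\omega$. The term $w_4ab'$ serves to prevent a link with small deficit from slipping by a full turn in one step.

**Lemma 3.2.** *There is an absolute constant $\sigma_0>0$ with the following property. Suppose that the nine variables are turned through angles $t_a,t_{a'},\ldots\in[-\pi/2,\pi/2]$. Suppose also that the deficit is at most $\sigma_0$ before and after, in possibly different directions. Then, with a tilde marking new values,*

$$
\tilde e-e=(t_{b'}-t_b)-(t_{a'}-t_a). \tag{3.2}
$$

*Proof.* The two sides agree modulo $2\pi$. If no such $\sigma_0$ exists, compactness and (3.1) give a step for which both deficits vanish and the right-hand side has modulus at least $2\pi$. Each of the two differences in it is then $\pm\pi$. Hence $\alpha\equiv\beta$ and $\tilde\alpha\equiv\tilde\beta\equiv\alpha+\pi$.

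For each $w_j$, consider the ratio of its new coefficient in $L$ to its old one. Since the deficits vanish, this ratio has phase $(\tilde\omega/\omega)\exp(-\mathbf it_{w_j})$. The five ratios therefore lie in a closed half-plane whose boundary passes through $0$. After division by $\tilde a\tilde b/(ab)$, they are

$$
-1\qquad\text{and}\qquad q_j=\Bigl(\frac{16-\zeta_j}{16+\zeta_j}\Bigr)^2,\quad \zeta_j=\mathbf i^j\exp(\mathbf i\alpha),\quad j=0,\dots,3 .
$$

Choose $j\in\{0,1\}$ with $\zeta_j$ not real. Then $\chi=\arg q_j$ satisfies $0<|\chi|\le4\arcsin(1/16)<\pi/2$, and $q_{j+2}=1/q_j$. The directions $\chi,-\chi,\pi$ divide the circle into three arcs shorter than $\pi$. They lie in no such half-plane, a contradiction. $\square$

### 3.2. A chain of links and its extremizers

Fix $\sigma=\min\{1/28,\sigma_0/256\}$. Take variables $\xi_{-1},\xi_0,\dots,\xi_{m+1}$, and let $g_k$ stand for $\xi_0$ if $k$ is even and for $\xi_{-1}$ if $k$ is odd. With one further variable $w_*$ and five new variables $w^{(k)}$ for each link, put

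$$
P=\sigma\,w_*\,\xi_0\,(2\xi_{-1}-\xi_1)+\sum_{k=1}^m\frac1{k^2}\,L(g_k,\xi_k;\xi_{k-1},\xi_{k+1};w^{(k)}). \tag{3.3}
$$

Each of the $5m+1$ terms is the product of its own $w$-variable, a linear form in the odd $\xi_k$, and a linear form in the even $\xi_k$. Lemma 2.2 applies with $d=3$, where $Y_1,Y_2,Y_3$ hold the odd $\xi_k$, the $w$-variables and the even $\xi_k$, respectively. Every variable occurs once. Thus $M_P$ has order $n=6m+4$, all blocks are nonrepeated scalars, and all entries have modulus at most $16$.

Let $\psi_k=\arg(\xi_k/g_k)$, so that $\psi_0=0$. The value of $e$ in link $k$ is

$$
e_k\equiv\psi_{k+1}-\psi_k-\psi_{k-1}\pmod{2\pi}.
$$

Put $A=1029\sum_{k=1}^mk^{-2}$ and $T(\psi)=\sqrt{5-4\cos\psi}$. The moduli of the terms of $P$ add up to

$$
\Phi(\psi)=A+\sigma T(\psi_1)-\sum_{k=1}^mk^{-2}E(\psi_k,\psi_{k+1}-\psi_{k-1}).
$$

Hence $|P|\le\Phi$, with equality when the terms have a common phase. In particular, $\max|P|=A+3\sigma<1700$. Let $\Omega$ be the part of the torus where $|P|>A+\sigma$.

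**Lemma 3.3.** *Every local maximizer of $|P|$ on the torus is global.*

*Proof.* By Lemma 2.3, all terms have the same phase at a local maximizer. No term vanishes on the torus, so the $w$-variables can be adjusted continuously to keep the terms aligned as $\psi$ varies. Hence $\psi$ is a local maximizer of $\Phi$.

The angle $\psi_{m+1}$ occurs only in the last link, so Lemma 3.1 gives $e_m=0$. Restricting $\Phi$ to the submanifold $e_m=0$ removes that link and that angle. By induction, all $e_k$ vanish and $\psi_1$ locally maximizes $T$. Thus $\psi_1\equiv\pi$ and $|P|=A+3\sigma$. $\square$

### 3.3. A slow variable

Given a point of $\Omega$ and a real representative of $\psi_1$, let

$$
\tau_k=\psi_1+\sum_{j=1}^{k-1}\varphi^{-j}e_j\quad(1\le k\le m+1),\qquad \varphi=\frac{1+\sqrt5}2 .
$$

Let $J_k$ be the deficit of link $k$ in the direction $\omega=P/|P|$.

**Lemma 3.4.** *At every point of $\Omega$, and for every representative of $\psi_1$,*

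$$
J_k\le\sigma k^2\psi_1^2,\qquad \tfrac12|\psi_1|\le|\tau_k|\le\tfrac32|\psi_1|. \tag{3.4}
$$

*If in addition $|\psi_1|\le1/m$, then the following hold.*

(a) *The point is not stationary, and $|P|\le A+2\sigma$.*

(b) *A step of size $h\le\pi/2$ to any other point of $\Omega$ changes $\tau_{m+1}$ by at most $2h\varphi^{1-m}$. Here the representative of $\psi_1$ is carried along with the step.*

*Proof.* We have $T(\psi)-1\le2(1-\cos\psi)\le\psi^2$. Therefore

$$
A+\sigma<|P|=\operatorname{Re}(\bar\omega P)\le A+\sigma(1+\psi_1^2)-\sum_kk^{-2}J_k. \tag{3.5}
$$

This gives $\sum_kk^{-2}J_k\le\sigma\psi_1^2$, and hence the bound on $J_k$. By the Cauchy–Schwarz inequality, (3.1) and $\sum_{j\ge1}j^2\varphi^{-2j}=\sqrt5$,

$$
(\tau_k-\psi_1)^2\le\sqrt5\sum_jj^{-2}e_j^2\le3\sqrt5\,\sigma\psi_1^2\le\tfrac14\psi_1^2 .
$$

This proves (3.4).

(a) The bound on $|P|$ follows from (3.5). Suppose that the point is stationary. By Lemma 2.3, each term of $P$ is a real multiple of $\omega$. A negative multiple in link $k$ would give $J_k\ge2$, whereas $J_k\le\sigma$. A negative first term in (3.3) would give $|P|<A$. Thus $|P|=\Phi$ at this point. Since $|P|\le\Phi$ everywhere, $\Phi$ is stationary there too.

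We have $|e_k|\le\sqrt{3\sigma}<1$. Differentiating $\Phi$ with respect to $\psi_{m+1}$ and using Lemma 3.1 gives $e_m=0$. The whole gradient of the last summand of $\Phi$ then vanishes. Continuing with $\psi_m,\dots,\psi_2$, we find that all $e_k$ vanish, and finally $T'(\psi_1)=0$. Hence $\psi_1=0$, which contradicts (3.5).

(b) Let $d_k$ be the turning angle of $\xi_k$ minus that of $g_k$. Then $d_0=0$, $|d_k|\le2h$ and $\tilde\psi_1=\psi_1+d_1$. We prove by induction that

$$
\tilde\tau_k-\tau_k=\varphi^{1-k}(d_k+d_{k-1}/\varphi),\qquad k=1,\dots,m+1. \tag{3.6}
$$

This is clear for $k=1$. Suppose that it holds for some $k\le m$. Its right-hand side has modulus at most $2h\varphi^{2-k}$. Applying (3.4) at both points and using $k\varphi^{2-k}\le2$, we obtain

$$
k|\tilde\psi_1|\le2k|\tilde\tau_k|\le2k\Bigl(\frac3{2m}+\pi\varphi^{2-k}\Bigr)\le3+4\pi<16 .
$$

Hence $\tilde J_k\le256\sigma\le\sigma_0$, and also $J_k\le\sigma_0$. Lemma 3.2 yields $\tilde e_k-e_k=d_{k+1}-d_{k-1}-d_k$. Adding $\varphi^{-k}$ times this identity to (3.6) and using $\varphi-1=1/\varphi$ gives (3.6) for $k+1$. The case $k=m+1$ proves (b). $\square$

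### 3.4. The initial value and the lower bound

Let $U$ be the point of the torus with $\xi_{-1}=\xi_0=1$, $\psi_1=1/(8m)$ and all $e_k=0$, and with the $w$-variables chosen to make every term of $P$ positive. Then $U\in\Omega$. We regard $U$ as a diagonal matrix and define

$$
M=M_PU. \tag{3.7}
$$

**Theorem 3.5.** *There is an absolute constant $\kappa>0$ with the following property. Let $m\ge16$ and $n=6m+4$, and let $\mathbb B^*$ consist of all complex diagonal $n\times n$ matrices. The matrix (3.7) has entries of modulus at most $16$ and satisfies the following.*

(i) *Every local maximizer of $\rho(M\Delta)$ on $\mathbb B_1^*$ attains $\mu(M)$.*

(ii) *Let $\Delta_0$ be the initial value (2.3) for any of the three nonzero eigenvalues of $M$. A monotone path or sequence from $\Delta_0$ of length at most*

$$
\ell_m=\frac{\varphi^{m-1}}{8m}
$$

*contains no stationary point, and $\rho(M\Delta)\le(1-\kappa)\mu(M)$ at each of its points.*

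(iii) *Statement (ii) holds for all matrices in a neighborhood of $M$, with their three largest eigenvalues.*

*Proof.* We have $\rho(M\Delta)^3=|P(U\Delta)|$, so (i) is Lemma 3.3.

*The initial value.* For a nonzero eigenvalue $\lambda$ of $M$, first-order perturbation theory at $\Delta=I$ and the relation $\lambda^3=P(U\Delta)$ give

$$
\frac{\bar y_lx_l}{y^*x}=\frac1\lambda\frac{\partial\lambda}{\partial\delta_l}=\frac{c_l}{3P(U)},\qquad c_l=U_{ll}\,\partial_lP(U).
$$

Up to a common unimodular factor, which we drop, $\Delta_0=\operatorname{diag}(\bar c_l/|c_l|)$.

At $U$, the terms of each link are $1$ and $|16+\zeta_j|^2$, with $\zeta_j=\mathbf i^j\exp(\mathbf i\alpha)$. Hence $a'\partial_{a'}L=\sum_j\zeta_j(16+\bar\zeta_j)=4$, and in the same way

$$
a\,\partial_aL=1025,\qquad b'\partial_{b'}L=5,\qquad b\,\partial_bL=1024,\qquad w_j\,\partial_{w_j}L>0 .
$$

The first term of (3.3) contributes a positive number to $c_l$ for the variables $w_*$ and $\xi_0$. For $\xi_{-1}$ and $\xi_1$, it contributes a number of modulus at most $2\sigma$. So all $c_l$ are positive, except those of $\xi_{\pm1}$, which have real part at least $4-2\sigma$.

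Consequently $U\Delta_0$ arises from $U$ by turning only $\xi_{\pm1}$, each by less than $\pi/2$. Since $P$ is linear in the odd $\xi_k$, summing over these variables gives

$$
P(U\Delta_0)=\sum|c_l|\ge\Bigl|\sum c_l\Bigr|=P(U).
$$

Thus $U\Delta_0\in\Omega$. By Lemma 3.4(b) and $m\ge16$, at this point

$$
|\tau_{m+1}|\le\frac1{8m}+\pi\varphi^{1-m}\le\frac1{4m}.
$$

*Proof of* (ii). Along a monotone sequence, $U\Delta$ stays in $\Omega$. Whenever $|\tau_{m+1}|\le1/(2m)$, inequality (3.4) gives $|\psi_1|\le1/m$, so Lemma 3.4(b) applies to the next step. By induction, all points of the sequence satisfy

$$
|\tau_{m+1}|\le\frac1{4m}+2\ell_m\varphi^{1-m}=\frac1{2m}.
$$

By Lemma 3.4(a), none of them is stationary, and

$$
\frac{\rho(M\Delta)}{\mu(M)}\le\Bigl(\frac{A+2\sigma}{A+3\sigma}\Bigr)^{1/3}\le1-\frac{\sigma}{5100}.
$$

We take $\kappa=\sigma/6000$. Any point of a monotone path is reached by a monotone sequence of no greater length, obtained by subdivision. This proves (ii).

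*Proof of* (iii). As $M'\to M$, we have $\rho(M'\Delta)\to\rho(M\Delta)$ uniformly on the torus, and hence $\mu(M')\to\mu(M)$. The three initial values also converge, up to unimodular factors. So there is $\sigma'>0$ such that, for $M'$ close to $M$, every monotone sequence for $M'$ from these initial values satisfies $|P(U\Delta)|\ge A+\sigma+\sigma'$. The step from $U$ to the first point still has size less than $\pi/2$.

The argument for (ii) used monotonicity only to stay in $\Omega$. It therefore confines $U\Delta$ to the compact set where $|P|\ge A+\sigma+\sigma'$ and $|\psi_1|\le1/m$. On this set, the three nonzero eigenvalues of $M\Delta$ are simple and their moduli have nonzero gradients. Both properties persist for $M'$ close to $M$. The bound on the relative error persists because $\kappa<\sigma/5100$. $\square$

**Corollary 3.6.** *For the matrices and initial values of Theorem 3.5, and for all weights and time steps, a monotone run of (2.4) needs more than $2\ell_m/\pi=\Omega(1.08^n)$ steps to reach a stationary point or to exceed $(1-\kappa)\mu(M)$.*

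*Proof.* Each step has size less than $\pi/2$, and $\varphi^{1/6}>1.083$. $\square$

In particular, a stopping rule that ends such a run earlier leaves a fixed relative error, although every local maximizer for (3.7) gives the exact value.

*Remark 3.1.* The implementation in [5] tries the $\max(n/5,5)$ largest eigenvalues, whereas (3.7) has only three nonzero ones. Multiplying $P$ by $2m$ new variables gives a matrix of order $8m+4$ with $2m+3$ simple nonzero eigenvalues, all of which lead to the same initial value up to a unimodular factor. Since $|P|$ is unchanged, the same proof shows that no stationary point is reached within length $\ell_m$. The guaranteed relative error is then only of order $1/n$.

## 4. Repeated scalar blocks and random initial values

Random restarts are a natural response to a bad initial value. With repeated scalar blocks, they do not rescue the continuous flow. For integers $p,m\ge1$ and $q\ge2$, let

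$$
P=\Bigl(\delta_0+\sum_{j=1}^p\delta_{j,0}\Bigr)^{pqm}\ \prod_{j=1}^p\prod_{k=1}^m\bigl(\delta_{j,k-1}^{\,q}+\delta_0^{q-1}\delta_{j,k}\bigr). \tag{4.1}
$$

A sum of $s$ monomials of degree $r$ equals $\mathbf 1^{\mathrm T}Y_r\cdots Y_1\mathbf 1$, with diagonal $Y_i$ of order $s$. Concatenating these expressions puts (4.1) in the form of Lemma 2.2. The matrix $M=M_P$ has entries $0$ and $1$, and

$$
n=pqm(p+3),\qquad S=1+p(m+1),\qquad F=0,\qquad d=2pqm .
$$

**Theorem 4.1.** *For this matrix, every local maximizer of $\rho(M\Delta)$ on $\mathbb B_1^*$ is global. If $\Delta_0$ is uniformly distributed on $\mathbb B_1^*$, then the following hold.*

(i) *The probability that some monotone path from $\Delta_0$ of length at most $\ell$ reaches a stationary point is at most $(2\ell q^{-m})^p$.*

(ii) *With probability at least $1-4\exp(-p/(4q^2))$, every monotone path from $\Delta_0$ of length at most $q^{m-1}$ satisfies $\rho(M\Delta)\le4q^{-1/2}\mu(M)$ throughout.*

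*Proof.* Put $\theta_{j,k}=\arg(\delta_{j,k}/\delta_0)$, and let $e_{j,k}\in(-\pi,\pi]$ be congruent to $\theta_{j,k}-q\theta_{j,k-1}$. The angles $\arg\delta_0$, $\theta_{j,0}$ and $e_{j,k}$ arise from the original ones by a triangular integer substitution with unit diagonal. They are therefore coordinates on the torus, and at $\Delta_0$ they are independent and uniform. With $Q=\delta_0+\sum_j\delta_{j,0}$,

$$
|P|=|Q|^{pqm}\prod_{j,k}2\cos(e_{j,k}/2),\qquad\text{so}\qquad
\frac{\rho(M\Delta)}{\mu(M)}\le\Bigl(\frac{|Q|}{p+1}\Bigr)^{1/2}. \tag{4.2}
$$

The factors depend on disjoint sets of coordinates. By Lemma 2.3, a stationary point has all $e_{j,k}=0$ and all $\theta_{j,0}\in\pi\mathbb Z$. A local maximizer has in addition all $\theta_{j,0}\equiv0$, so it is global.

Almost surely $P(\Delta_0)\neq0$. Along a monotone path, the $e_{j,k}$ then stay in $(-\pi,\pi)$. Choosing the $\theta_{j,k}$ continuously and telescoping, we find that

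$$
\tau_j=\theta_{j,0}+\sum_{k=1}^mq^{-k}e_{j,k}\qquad\text{satisfies}\qquad\dot\tau_j=q^{-m}\dot\theta_{j,m}.
$$

A path of length $\ell$ thus changes $\tau_j$ by at most $2\ell q^{-m}$. At a stationary point, every $\tau_j$ lies in $\pi\mathbb Z$. The initial distances of the $\tau_j$ from $\pi\mathbb Z$ are independent and uniform on $[0,\pi/2]$. This proves (i).

For $\ell\le q^{m-1}$, each $\theta_{j,0}$ changes by at most $2/q+2\pi/(q-1)<15/q$. Hence $|Q|/(p+1)$ grows by at most $15/q$. Hoeffding's inequality, applied to the real and imaginary parts of $Q$, shows that initially $|Q|/(p+1)\le1/q$ with probability at least $1-4\exp(-(p+1)/(4q^2))$. Now (ii) follows from (4.2). $\square$

*Remark 4.1.* Given $0<\vartheta<1$, fix $q\ge16/\vartheta^2$ and $p\ge4q^2\log(4/\vartheta)$, and let $m$ grow. With probability at least $1-\vartheta$, the computed bound stays at most $\vartheta\mu(M)$ over a length $2^{\Omega(n)}$, where the implied constant depends on $\vartheta$.

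*Remark 4.2.* For a fixed number $S\ge3$ of blocks, take $p=1$ and $m=S-2$. With probability at least $1/2$, reaching a stationary point requires length at least $\frac14\bigl(n/(4S-8)\bigr)^{S-2}$.

## 5. An upper bound for the unit-speed weights

Following [2], we compare the flow with a curve that passes through a point of smallest gradient on each level set. We bound the length of this curve by effective quantifier elimination, in the following form [10, Theorem 1.2].

*Suppose that a subset of $\mathbb R^l$ is defined by a prenex formula with $b$ blocks of quantifiers, of sizes $n_1,\dots,n_b$, and with $s$ real polynomials of degree at most $D\ge2$. Then it has a quantifier-free description in which the number and the degrees of the polynomials are at most $(sD)^{2^{O(b)}l\,n_1\cdots n_b}$.*

**Lemma 5.1.** *Let $K\subset\mathbb R^N$ be a compact zero set of a polynomial of degree at most $D\ge2$. Let $f,\Gamma,v_1,\dots,v_s$ be polynomials of degree at most $D$, with $\Gamma\ge0$ and $|v_i|\le1$ on $K$. Suppose that along every $C^1$ curve in $K$,*

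$$
|\dot f|\le\sqrt\Gamma\,\sum_i|\dot v_i|. \tag{5.1}
$$

*Then $\gamma(c)=\min\{\sqrt{\Gamma(u)}:u\in K,\ f(u)=c\}$ satisfies*

$$
\int_{f(K)}\frac{dc}{\gamma(c)}\le s\,D^{O(N)} .
$$

*Proof.* Let $K_c$ be the compact set on which the minimum is attained. For each $c$, the concave function $a\mapsto\min_{u\in K_c}a^{\mathrm T}u$ is differentiable almost everywhere. At its points of differentiability the minimizer is unique. By Fubini's theorem, we can fix $a$ so that the minimizer $u(c)$ is unique for almost all $c$.

The exceptional set is semialgebraic, hence finite. The map $u$ is semialgebraic, hence $C^1$ outside a finite set. Since $f(u(c))=c$, inequality (5.1) gives

$$
\int_{f(K)}\frac{dc}{\gamma(c)}\le\sum_i\int_{f(K)}\Bigl|\frac{d}{dc}v_i(u(c))\Bigr|\,dc. \tag{5.2}
$$

Fix $i$ and consider the compact set

$$
Z=\{(f(u),\Gamma(u),a^{\mathrm T}u,v_i(u)):u\in K\}\subset\mathbb R^4 .
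$$

Eliminating one block of $N$ quantifiers describes $Z$ by $D^{O(N)}$ polynomials of degree $D^{O(N)}$. For $c\in f(K)$, let $g(c)$ be the last coordinate of the lexicographically smallest point of $Z$ with first coordinate $c$. Outside the exceptional set, $g(c)=v_i(u(c))$.

The graph of $g$ is defined from $Z$ by a formula with a bounded number of variables. A second elimination therefore describes it by $D^{O(N)}$ polynomials of degree $D^{O(N)}$ as well. The graph has empty interior, so the product $\Pi(c,v)$ of the nonzero polynomials in this description vanishes on it.

For all but finitely many $v$, the polynomial $\Pi(\cdot,v)$ is nonzero, and so $g(c)=v$ has at most $D^{O(N)}$ solutions. Consequently

$$
\int_{f(K)}|g'(c)|\,dc=\int_{-1}^1\#g^{-1}(v)\,dv\le D^{O(N)} .
$$

Inserting this in (5.2) completes the proof. $\square$

With the unit-speed weights, the right-hand side of (2.2) is discontinuous. The next theorem imposes no condition on blocks with $G_k=0$, so it covers sliding solutions as well as classical ones.

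**Theorem 5.2.** *There is an absolute constant $C$ with the following property. Let $\mathbb B^*$ be any purely complex structure, let $M\in\mathbb C^{n\times n}$, and let $\Delta:[0,t_*]\to\mathbb B_1^*$ be a monotone path. Suppose that, for almost every $t$, the matrix $M\Delta(t)$ has a simple nonzero largest eigenvalue for which not all $G_k$ vanish and*

$$
\dot X_k=G_k/\|G_k\|_F\quad\text{whenever }G_k\ne0 .
$$

*Then $t_*\le2^{Cn}$. If $F=0$, then also $t_*\le(2n)^{CS}$.*

*Proof.* Put $f=\frac12|\lambda|^2$ and $\Gamma=\sum_k\|G_k\|_F^2$. Let $v_1,\dots,v_s$, with $s\le2n^2$, be the real and imaginary parts of the entries of the $X_k$.

*Reduction to $O(n)$ variables.* Given $\Delta,\lambda,x,y$, consider a full block $X_k$. Let $\Pi_x,\Pi_z$ be the orthogonal projectors onto the spans of $x_k,z_k$, and put $Y=(I-\Pi_z)X_k(I-\Pi_x)$. Then $X_k-Y$ has rank at most two. If $Y\neq0$, replace it by the leading term of its singular value decomposition, rescaled to the same Frobenius norm.

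The new block has rank at most three. The quantities $\|X_k\|_F$, $X_kx_k$ and $z_k^*X_k$ are unchanged. Hence so are both eigenvector equations and

$$
\|G_k\|_F^2=\|N_k\|_F^2-(\operatorname{Re}z_k^*X_kx_k)^2 .
$$

We may therefore write the full blocks as $V_jW_j^*$, with $V_j,W_j\in\mathbb C^{m_j\times3}$. As variables we take the real and imaginary parts of $\delta_i,V_j,W_j,\lambda,x,y$, together with one real slack variable. Let $K_R$ be the subset of the sphere of radius $R$ in these variables on which

$$
\|X_k\|_F^2=1,\qquad M\Delta x=\lambda x,\qquad y^*M\Delta=\lambda y^*,\qquad y^*x=\bar\lambda .
$$

Summing squares exhibits $K_R$ as the zero set of one polynomial. We have $N=O(n)$ and may take $D=12$. The derivation of (2.1) used only these equations, so (5.1) holds on $K_R$, even where $\lambda$ is multiple. Lemma 5.1 gives

$$
\int_{f(K_R)}\frac{dc}{\gamma_R(c)}\le2^{Cn}, \tag{5.3}
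$$

uniformly in $R$ and $M$.

*Comparison with the flow.* The function $\phi(t)=\frac12\rho(M\Delta(t))^2$ is continuous and nondecreasing. For almost every $t$, it is differentiable and is touched from below at $t$ by the local branch of $\frac12|\lambda|^2$. By (2.1),

$$
\phi'(t)=\sum_k\|G_k\|_F\ge\sqrt{\Gamma}>0 .
$$

Let $I_R$ be the set of times at which $\phi(t)\in f(K_R)$, $\phi'(t)>0$ and $\phi'(t)\ge\gamma_R(\phi(t))$. These sets increase with $R$. By the reduction above, their union contains almost all of $[0,t_*]$. Since $\phi$ is continuous and monotone,

$$
|I_R|\le\int_{I_R}\frac{\phi'(t)\,dt}{\gamma_R(\phi(t))}\le\int_{f(K_R)}\frac{dc}{\gamma_R(c)} .
$$

Letting $R\to\infty$ and using (5.3) proves the first bound.

*Scalar blocks.* If $F=0$, let $\chi(\lambda,\delta)=\det(\lambda I-M\Delta)$. We use instead the complex variables $\delta_k,\lambda,\zeta$ and a real slack variable, on a sphere of radius $R$, subject to

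$$
|\delta_k|^2=1,\qquad\chi=0,\qquad\zeta\,\partial_\lambda\chi=1 .
$$

Here $\bar N_k=\bar\lambda\,\partial\lambda/\partial\delta_k=-\bar\lambda\zeta\,\partial_{\delta_k}\chi$. Thus $\Gamma$ is again a polynomial, and (5.1) holds. Now $N=2S+5$ and $D=O(n)$, so (5.3) holds with $(2n)^{CS}$ on the right. The comparison with the flow is unchanged. $\square$

## Conclusions

For purely complex structures, no choice of weights removes the exponential worst case of the gradient system of [5]. Neither does any monotone step size control for its renormalized Euler discretization. As long as the largest eigenvalue is simple and nonzero, the unit-speed weights are optimal in the worst case, up to the constant in the exponent. Under the same proviso, the worst case over all initial values for a fixed number $S\ge3$ of repeated scalar blocks is $n^{\Theta(S)}$.

These statements are asymptotic. The constant $\kappa$ in Theorem 3.5 is very small, and the results do not conflict with the good experimental behavior reported in [5]. They do not cover nonmonotone iterations such as the power method. It remains open whether random initial values can be equally slow for nonrepeated blocks, and whether Theorem 5.2 extends to mixed real and complex structures.

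## References

[1] C. Cartis, N. I. M. Gould and Ph. L. Toint, *A note about the complexity of minimizing Nesterov's smooth Chebyshev–Rosenbrock function*, Report NAXYS-20-2011, University of Namur, 2011.

[2] D. D'Acunto and K. Kurdyka, *Bounding the length of gradient trajectories*, Ann. Polon. Math., 127 (2021).

[3] J. Dehaene, C. Yi and B. De Moor, *Calculation of the structured singular value with gradient-based optimization algorithms on a Lie group of structured unitary matrices*, IEEE Trans. Automat. Control, 42 (1997).

[4] J. Doyle, *Analysis of feedback systems with structured uncertainties*, IEE Proc. D, 129 (1982), pp. 242–250.

[5] N. Guglielmi, M.-U. Rehman and D. Kressner, *A novel iterative method to approximate structured singular values*, arXiv:1605.04103, 2016.

[6] M. Gürbüzbalaban and M. L. Overton, *On Nesterov's nonsmooth Chebyshev–Rosenbrock functions*, Nonlinear Anal., 75 (2012), pp. 1282–1289.

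[7] F. Jarre, *On Nesterov's smooth Chebyshev–Rosenbrock function*, Optim. Methods Softw., 28 (2013).

[8] A. Packard and J. Doyle, *The complex structured singular value*, Automatica, 29 (1993), pp. 71–109.

[9] A. Packard, M. K. H. Fan and J. Doyle, *A power method for the structured singular value*, in Proc. 27th IEEE Conference on Decision and Control, 1988.

[10] J. Renegar, *On the computational complexity and geometry of the first-order theory of the reals. Part I*, J. Symbolic Comput., 13 (1992), pp. 255–299.

[11] O. Toker and H. Özbay, *On the complexity of purely complex $\mu$ computation and related problems in multidimensional systems*, IEEE Trans. Automat. Control, 43 (1998), pp. 409–414.

[12] L. G. Valiant, *Completeness classes in algebra*, in Proc. 11th ACM Symposium on Theory of Computing, 1979, pp. 249–261.
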